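# Super-polynomial rates in panels of extremes with an unbounded shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panel regressions for block maxima often let the shape of the generalized extreme value (GEV) distribution depend on covariates, and base inference on root-$n$ asymptotics. We show that an unbounded covariate can change the rates completely, even when every shape is positive. We assume exact GEV margins, independent periods and a compact parameter set. In the financial model of Dupuis, Engelke and Trapin, with a Gaussian covariate and generic coefficients, four of the five parameters of each latent group can be estimated faster than any power of the sample size. We find the exact exponent and the sharp separation needed to recover the groups, with matching lower bounds for independent individuals. For a fixed number of individuals, the global quasi maximum likelihood estimator attains this exponent, while return levels keep the root-$n$ rate. If the risk factor is Pareto instead, the same estimator on a large box is consistent if and only if the slope of the log-shape is capped below the Pareto index.

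## 1. Introduction

Regression models built on the GEV distribution are the usual way to relate block maxima to risk factors (Coles, 2001). Because maxima are scarce, Dupuis, Engelke and Trapin (2022), henceforth DET, pool $N$ individuals observed over $T$ periods into a few latent groups. They estimate the groups and their coefficients by quasi maximum likelihood (QML), prove consistency under regularity conditions, and take standard errors from a root-$T$ normal limit. They note that the validity of their conditions depends on the link functions, and leave the matter open. Their financial application is a natural test case. There the log-shape is linear in the logarithm of the realized semi-variance, so the shape is positive but unbounded.

Existing theory suggests that positive shapes are harmless. Without covariates, maximum likelihood is asymptotically normal for shapes above $-1/2$ (Smith, 1985; Bücher and Segers, 2017), and the local estimator is a global maximizer over shapes below $n-1$ (Zhang and Shaby, 2022). With covariates, Reverbel and Segers (2026) prove asymptotic normality for a Fréchet model with varying scale, and Vidagbandji et al. (2026) prove consistency of a weighted estimator on a compact covariate space. Rates faster than root-$n$ are known when a density has a jump or a pole at its endpoint (Ibragimov and Has'minskii, 1981; Smith, 1994; Chernozhukov and Hong, 2004; Hall and Van Keilegom, 2009). Hall, Nussbaum and Stern (1997) let the sharpness of a boundary vary along it. The rates in these models are polynomial.

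We determine how far the root-$n$ rate can be improved when the shape is unbounded. A maximum with a large shape often falls exponentially close to the endpoint of its distribution. A bounded number of such observations fixes the whole endpoint function, without knowledge of the groups. For exact GEV margins, independent periods and a compact parameter set, we obtain three results.

The first is a pair of matching bounds for the endpoint functions and for group recovery, the lower bounds being for independent individuals. For example, if the log-shape is $N(a,s^2)$ with $s>0$ and $n=NT$, the optimal error is
$$
\exp\Big\{-\big(\tfrac12+o(1)\big)\,e^{a+s\sqrt{2\log n}}\,\log\log n\Big\}.
$$
The second concerns the financial model with fixed $N$, a Gaussian covariate and generic coefficients. The global QML estimator attains this error, and its root-$n$ limit has rank at most one in each group. The third is a sharp threshold for the consistency of that estimator on large boxes when the semi-variance is Pareto.

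Section 2 presents the model and a new estimator. Section 3 gives the optimal rates, Section 4 treats the financial model, and Section 5 discusses limitations. Formal statements and proofs are in the Appendix.

## 2. Endpoints in a panel model for extremes

### 2.1. Extreme value theory

A GEV variable with location $\mu$, scale $\sigma$ and shape $\xi\ne0$ has the finite endpoint $b=\mu-\sigma/\xi$. It can be written as
$$
Y=b+\frac{\sigma}{\xi}\,e^{-W},\qquad W=\xi\log E, \tag{1}
$$
where $E$ is standard exponential. With $u=\{1+\xi(y-\mu)/\sigma\}^{-1/\xi}$, its density on the support is $h(y)=\sigma^{-1}u^{1+\xi}e^{-u}$. This density is unimodal, and
$$
h(y)\le\frac1{|\xi(y-b)|},\qquad h(Y)=\frac{e^{W}Ee^{-E}}{\sigma}\le \frac{e^W}{\sigma}. \tag{2}
$$
For $\xi>0$ the mode is at $u=1+\xi$, so that
$$
\max_y\log h(y)=-\log\sigma+(1+\xi)\{\log(1+\xi)-1\}. \tag{3}
$$
A heavy upper tail therefore comes with a spike at the lower endpoint. With probability $e^{-2}$, the observation is within $2^{-\xi}\sigma/\xi$ of $b$.

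### 2.2. The grouped panel GEV regression model

We observe $(Y_{it},X_{it})\in\mathbb R\times\mathbb R^K$ for $i\le N$ and $t\le T$. Individual $i$ belongs to an unknown group $\tau_i\in\{1,\dots,G\}$, where $G$ is fixed and known. Given $X_{it}=x$, the maximum $Y_{it}$ has the GEV density $h_\theta(\cdot\mid x)$ with $\theta=\theta_{\tau_i}$ and
$$
\mu_\theta(x)=e_\mu(\kappa_0+\kappa_1^\top x),\qquad
\sigma_\theta(x)=\exp(\gamma_0+\gamma_1^\top x),\qquad
\xi_\theta(x)=e_\xi(\delta_0+\delta_1^\top x). \tag{4}
$$
Each of $e_\mu$ and $e_\xi$ is the identity or the exponential. The coefficient vector $\theta$ lies in a compact set $\Theta\subset\mathbb R^P$, which may fix some coefficients at zero.

We compare parameters through their endpoint functions $b_\theta=\mu_\theta-\sigma_\theta/\xi_\theta$, using
$$
d(\theta,\theta')=\max_{x\in B}|b_\theta(x)-b_{\theta'}(x)|.
$$
Here $B$ is a fixed closed ball on which no $\xi_\theta$ vanishes. For the exponential link, any ball will do. The rates are governed by the tail and the quantiles of $W$,
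$$
p_\theta(w)=\mathbb P\{\xi_\theta(X)\log E>w\},\qquad R_\theta(n)=\inf\{w:p_\theta(w)\le1/n\}.
$$
We write $p=\min_g p_{\theta_g}$ and $R=\min_gR_{\theta_g}$.

### 2.3. An endpoint estimator

Let $M(x)=\max_{\theta\in\Theta}\{|\mu_\theta(x)|+\sigma_\theta(x)\}$. Define the residual $r_\theta(y,x)=|y-b_\theta(x)|$ if $|y|\le M(x)$ and $\xi_\theta(x)\ne0$, and $r_\theta(y,x)=\infty$ otherwise. The estimator looks for curves that nearly interpolate more observations than chance allows, in the spirit of the consensus criterion of Fischler and Bolles (1981). Fix a small $\eta>0$ and a large integer $m$.

1. **Fitting.** Find the largest integer $k\le2^n$ for which there are $\widetilde\theta_1,\dots,\widetilde\theta_G\in\Theta$ such that each has at least $m$ residuals not exceeding $e^{-k}$, and $d(\widetilde\theta_g,\widetilde\theta_{g'})>2e^{-(1-\eta)k}$ for $g\ne g'$. Retain any such parameters, or arbitrary ones if no $k$ qualifies.

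2. **Assignment.** Set $\widetilde\tau_i=\arg\min_g\min_t r_{\widetilde\theta_g}(Y_{it},X_{it})$.

Neither step uses $R$ or the covariate distribution.

## 3. Optimal rates

Suppose that the periods are independent, that the covariates have a bounded density and an exponential moment, and that each group holds a positive fraction of the individuals. Theorem 1 gives upper bounds, both for fixed $N$ with arbitrary cross-sectional dependence and for any number of independent individuals. Theorem 2 gives lower bounds for independent individuals, and hence for every class of copulas that contains independence. For $w\gg\log n$, they show that an accuracy of about $e^{-w}$ is attainable when $np(w)\to\infty$ and unattainable when $np(w)\to0$. Proposition 1 evaluates $R_\theta$ in three cases.

**Table 1.** The exponent $R_\theta(n)$.

| Case | $e_\xi$ | Covariate | $R_\theta(n)\sim$ |
|---|---|---|---|
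| (i) | exponential | $\delta_0+\delta_1^\top X\sim N(a,s^2)$, $s>0$ | $\frac12e^{a+s\sqrt{2\log n}}\log\log n$ |
| (ii) | identity | $\delta_0+\delta_1^\top X\sim N(a,s^2)$, $s>0$ | $s\,(\frac23\log n)^{3/2}$ |
| (iii) | exponential | $X$ exponential with rate $\alpha$, $\delta_1>0$ | $e^{\delta_0}\{n\,\mathbb E(\log E)_+^{\alpha/\delta_1}\}^{\delta_1/\alpha}$ |

Consider fixed groups with distinct endpoint functions. In cases (i) and (ii), the locally minimax error in $d$ is
$$
\exp\{-(1+o(1))R(NT)\}.
$$
This means that every constant below one in front of $R$ is attained, and no constant above one is. In case (iii), the optimal exponent has exact order $R(NT)$. For independent individuals these statements hold even when $T=1$.

Assigning the individuals is harder, because each must supply an observation near its own endpoint. Suppose that the individuals are independent, the groups share $(\delta_0,\delta_1)$, $N\to\infty$ and $\log N=O(\log T)$. In all three cases, the separation in $d$ at which exact recovery becomes possible is
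$$
\exp\{-(1+o(1))R(T/\log N)\}.
$$

## 4. Financial risk management

The model of DET for annual maximum losses is
$$
\mu_\theta(x)=e^{\kappa_0+\kappa_1x},\qquad \sigma_\theta=e^{\gamma_0},\qquad \xi_\theta(x)=e^{\delta_0+\delta_1x}, \tag{5}
$$
where $e^x$ is the realized semi-variance. Its endpoint function depends on the four parameters
$$
\psi=(\kappa_0,\ \kappa_1,\ \gamma_0-\delta_0,\ \delta_1).
$$
These include the two slopes that the stress test is meant to measure.

In this section $N$ is fixed, and $\Theta$ is a box with the distinct true parameters in its interior. We study a global maximizer $(\widehat\theta,\widehat\tau)$ of $\sum_{i,t}\log h_{\theta_{\tau_i}}(Y_{it}\mid X_{it})$, the criterion that the EM algorithm of DET climbs. Their consistency theorem does not cover this model. Its Assumption 4(i) requires an integrable log-likelihood throughout $\Theta$, whereas any increase of $\kappa_0$ makes the likelihood vanish with positive probability.

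First let $X$ be Gaussian, with $\delta_1\ne0$ and $\kappa_1+\delta_1\ne0$ in each group. The Fisher information for a GEV location is $(1+\xi)^2\Gamma(1+2\xi)/\sigma^2$ (Prescott and Walden, 1980). The information for $\kappa_0$ is thus finite at every $x$, but has infinite mean. Theorem 4 shows that $\widehat\psi_g$ attains the optimal exponent of case (i) under any cross-sectional dependence. Only the direction in which $\gamma_0$ and $\delta_0$ move together keeps the root-$n$ rate.

This direction limits the accuracy of return levels. Let $Q$ be the conditional $q$-quantile at a fixed $x$ in a group of $N_g$ individuals, and put $y_q=-\log q$. For independent individuals,
$$
\sqrt{N_gT}\,(\widehat Q-Q)\xrightarrow{d}N\Big(0,\ \frac{\sigma^2y_q^{-2\xi(x)}\log^2y_q}{\mathcal I}\Big),\qquad
\mathcal I=\frac{\pi^2}6+(1-\gamma_{\rm E})^2, \tag{6}
$$
where $\gamma_{\rm E}$ is Euler's constant. This variance is the local asymptotic minimax bound.

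Now let the semi-variance be Pareto with index $\alpha$, and let $\kappa_1>0$ and $0\le\delta_1<\alpha$ in each group. Write $\bar\delta$ for the upper limit that $\Theta$ puts on $\delta_1$. Theorem 3 shows that QML is consistent if $\bar\delta<\alpha$. If $\bar\delta\ge\alpha$ and the box is large enough, the largest fitted slope converges to $\bar\delta$, even when the true shape is constant.

The cause is that one observation placed on the spike (3) outweighs all the others. The same spike makes the likelihood without covariates unbounded for shapes above $n-1$ (Zhang and Shaby, 2022), and Ferguson (1982) used spikes to construct an inconsistent maximum likelihood estimator on a compact set. Here the covariate brings such shapes within reach of bounded coefficients.

## 5. Discussion

A lower bound on the shape does not make a GEV regression regular. When the shape is unbounded, the upper tail of $\xi(X)\log E$ decides how well the endpoints and the groups can be learned.

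Our results are asymptotic and take the GEV model as exact. They are driven by shapes far above one in absolute value, and we do not claim that the effect is visible in the 69 years of data studied by DET. Real maxima are rounded and only approximately GEV. For practice, the results are therefore best read as a warning: in model (5), the likelihood eventually determines the slope of the tail index from the lower endpoint. This supports models that remove that endpoint, such as the blended GEV distribution of Castro-Camilo, Huser and Rue (2022). We have not treated serial dependence, the computation of the endpoint estimator, or local maxima of the EM algorithm.

## Appendix

### A.1. Assumptions and auxiliary results

We work in model (4), with $n=NT\to\infty$, under the following assumptions.

**Assumption 1:** $\Theta$ is compact, and $\xi_\theta(x)\ne0$ on $\Theta\times B$ for a closed ball $B$ of positive radius.

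**Assumption 2:** The $X_{it}$ have a common law with a bounded density, and $\mathbb Ee^{c|X|}<\infty$ for some $c>0$.

**Assumption 3:** The periods are independent and identically distributed, and each group holds at least a fixed positive fraction of the individuals. Either $N$ is fixed or the individuals are independent.

By Assumption 3, the panel splits into a fixed number $J$ of *blocks*. These are the individuals if $N$ is fixed, and the groups otherwise. Each block is an i.i.d. sample of size at least $cn$ from a single $\theta_g$.

Constants $c,C>0$ do not depend on $n$ and may change from line to line. We write "whp" for "with probability tending to one". Define $E_{it}$ and $W_{it}$ by (1), so that $E_{it}$ is independent of $X_{it}$. Choose $L=C_0\log n$ with $\mathbb P(|X|>L)\le n^{-3}$. Then the event
$$
\Omega_n=\{|X_{it}|\le L\ \text{ and }\ n^{-2}\le E_{it}\le2\log n\ \text{ for all }i,t\}
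$$
holds whp. For $|x|\le L$, the functions $\mu_\theta$, $\sigma_\theta^{\pm1}$ and $\xi_\theta$, and their Lipschitz constants in $\theta$, are bounded by $n^C$. With the exponential link, the same holds for $1/\xi_\theta$.

We use the Turán–Nazarov inequality (Nazarov, 1994). There is an absolute constant $C_*\ge1$ such that, for $F(z)=\sum_{j=1}^qc_je^{\lambda_jz}$, an interval $I$ and a measurable $U\subset I$ of positive length,
$$
\sup_I|F|\le e^{|I|\max_j|\operatorname{Re}\lambda_j|}\Big(\frac{C_*|I|}{|U|}\Big)^{q-1}\sup_U|F|. \tag{A.1}
$$

**Lemma 1.** *For $\theta,\theta'\in\Theta$, let $d=d(\theta,\theta')$ and*
$$
f=\xi_\theta\xi_{\theta'}(\mu_\theta-\mu_{\theta'})-\sigma_\theta\xi_{\theta'}+\sigma_{\theta'}\xi_\theta=\xi_\theta\xi_{\theta'}(b_\theta-b_{\theta'}).
$$
*Uniformly in $\theta,\theta'$, we have $d\le C|\theta-\theta'|$ and $\sup_{|x|\le L}|f(x)|\le n^Cd$. If $d>0$, then*
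$$
\mathbb P\{|X|\le L,\ |f(X)|\le zd\}\le n^Cz^{1/15}\qquad\text{for all }z>0.
$$

**Proof.** By Assumption 1, $cd\le\max_B|f|\le Cd$. The first claim follows because $f$ is smooth in $\theta'$ and vanishes at $\theta'=\theta$.

Along any line traversed at unit speed, $f$ is a sum of four terms. Each is a polynomial of degree at most three times an exponential with exponent bounded by $C$. By taking divided differences in the exponent, each term is a locally uniform limit of sums of four exponentials. Hence (A.1) applies with $q=16$.

For the second claim, use the line through $x$ and the centre of $B$, with $U$ a diameter of $B$ and $|I|\le CL$.

For the third, let $x_0$ maximize $|f|$ on $B$. On each segment of length $2L$ starting at $x_0$, (A.1) shows that $\{|f|\le zd\}$ has length at most $n^Cz^{1/15}$. Integrate in polar coordinates about $x_0$, and use the bounded density of $X$. ∎

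**Lemma 2.** *The following hold uniformly over the parameters.*

*(a) If $(Y,X)$ is generated by $\theta_0$ and $d=d(\theta,\theta_0)>0$, then for all $\varepsilon>0$,*
$$
\mathbb P\{|X|\le L,\ r_\theta(Y,X)\le\varepsilon\}\le n^C(\varepsilon/d)^{1/30}.
$$

*(b) There is $C_1$ such that $r_{\theta'}(y,x)\le r_\theta(y,x)+n^{C_1}d(\theta,\theta')$ whenever $|x|\le L$, $r_\theta(y,x)\le1$ and $d(\theta,\theta')\le n^{-C_1}$.*

*(c) On $\Omega_n$, if $W_{it}>w\ge2\log n$, then $|Y_{it}|\le M(X_{it})$ and $r_{\theta_{\tau_i}}(Y_{it},X_{it})\le n^Ce^{-w}$.*

**Proof.** (a) We may assume $\varepsilon<d$. Let $f$ correspond to $(\theta,\theta_0)$. Condition on $X=x$ with $|x|\le L$, and put $\Delta=|b_\theta(x)-b_{\theta_0}(x)|$. If $\Delta\ge2\varepsilon$, then (2) bounds the conditional probability by $4\varepsilon/(|\xi_{\theta_0}|\Delta)=4\varepsilon|\xi_\theta|/|f|$. If $\Delta<2\varepsilon$, then $|f|\le n^C\varepsilon$. In both cases the conditional probability is at most $n^C\varepsilon/|f(x)|$. Now split according to whether $|f(X)|\le\sqrt{\varepsilon d}$, and apply Lemma 1.

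(b) We have $|b_\theta|\le M+1\le n^C$, so $|\xi_\theta|=\sigma_\theta/|\mu_\theta-b_\theta|\ge n^{-C}$. For large $C_1$, Lemma 1 gives
$$
|\xi_{\theta'}(b_\theta-\mu_{\theta'})+\sigma_{\theta'}|=|f/\xi_\theta|\le n^Cd(\theta,\theta')\le\sigma_{\theta'}/2.
$$
Thus $|\xi_{\theta'}|\ge n^{-C}$ as well, and $|b_\theta-b_{\theta'}|=|f/(\xi_\theta\xi_{\theta'})|\le n^Cd(\theta,\theta')$.

(c) Since $|\log E_{it}|\le2\log n$, we have $|\xi|\ge1$. By (1), $|Y-\mu|\le\sigma$ and $|Y-b|\le\sigma e^{-w}$. ∎

**Lemma 3.** *Fix $\eta\in(0,1)$ and $m\ge Jm_0$, where $m_0=\lceil60(2P+1)/\eta\rceil$. There is $C_2$ such that the following holds whp, simultaneously for all integers $k\ge C_2\log n$ and all $\theta\in\Theta$. Among any $m$ observations with $r_\theta\le e^{-k}$, one belongs to a group $g$ with $d(\theta,\theta_g)\le e^{-(1-\eta)k}$.*

**Proof.** Suppose that the claim fails on $\Omega_n$ for some $k$ and $\theta$. Then $m_0$ of the observations lie in one block, whose parameter $\theta_g$ satisfies $d(\theta,\theta_g)>e^{-(1-\eta)k}$.

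Take an $e^{-2k}$-net of $\Theta$ with at most $Ce^{2Pk}$ points, and let $\theta'$ be the net point nearest to $\theta$. For large $C_2$, Lemmas 1 and 2(b) give $d(\theta',\theta_g)\ge\frac12e^{-(1-\eta)k}$, and $r_{\theta'}\le2e^{-k}$ at these $m_0$ observations. By Lemma 2(a) and independence within the block, the probability that such a net point and observations exist is at most
$$
Ce^{2Pk}\big(n^Ce^{-\eta k/30}\big)^{m_0}\le Ce^{2Pk-m_0\eta k/60}\le Ce^{-k},
$$
again for large $C_2$. Sum over $k$ and over the blocks. ∎

### A.2. Optimality of the endpoint estimator

**Theorem 1.** *Under Assumptions 1–3, fix $\eta\in(0,1/3)$ and $m$ as in Lemma 3. Let $w=w_n$ satisfy $w/\log n\to\infty$. Suppose that the group parameters, which may depend on $n$, satisfy $d(\theta_g,\theta_{g'})\ge e^{-(1-3\eta)w}$ for $g\ne g'$. Then, up to relabelling:*

*(a) if $np(w)\to\infty$, then $\max_gd(\widetilde\theta_g,\theta_g)\le e^{-(1-2\eta)w}$ whp;*

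*(b) if $Tp(w)-\log N\to\infty$, then $\widetilde\tau=\tau$ whp.*

**Proof.** (a) Whp, every block has at least $m$ observations with $W>w$. On $\Omega_n$ this also forces $w\le n^C$. By Lemma 2(c) and the separation, the true parameters are feasible in Step 1 at $k=\lceil(1-\eta)w\rceil$. The selected integer $\widetilde k$ is therefore at least $(1-\eta)w$.

By Lemma 3, each $\widetilde\theta_g$ is within $e^{-(1-\eta)\widetilde k}$ of a true parameter. The constraint in Step 1 prevents two of them from being that close to the same one. The matching is thus a bijection, and $(1-\eta)\widetilde k\ge(1-2\eta)w$.

(b) The condition implies $np(w)\to\infty$, so (a) applies. Except with probability $Ne^{-Tp(w)}\to0$, every individual has an observation with $W>w$. By Lemma 2(b) and (c), its residual under $\widetilde\theta_{\tau_i}$ is at most $\varepsilon=n^Ce^{-(1-2\eta)w}$.

A wrong assignment then requires $r_{\widetilde\theta_g}(Y_{it},X_{it})\le\varepsilon$ for some $i,t$ and $g\ne\tau_i$. By Lemma 2(b), this gives $r_{\theta_g}(Y_{it},X_{it})\le n^C\varepsilon$. By Lemma 2(a) and a union bound, the probability that this happens on $\Omega_n$ is at most $n^Ce^{-\eta w/30}\to0$. ∎

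**Theorem 2.** *Under Assumptions 1–3, let the individuals be independent. Fix $\theta\in\Theta$ and $\eta>0$, and let $w/\log n\to\infty$. Let $\theta'=\theta'_n\in\Theta$ satisfy $|\theta'-\theta|\le\varepsilon=e^{-(1+\eta)w}$.*

*(a) Suppose that $np_\theta(w)\to0$. Replacing a group parameter $\theta$ by $\theta'$ then changes the law of the panel by $o(1)$ in total variation. Hence, even if $\tau$ is known, every estimator has error at least $d(\theta,\theta')/2$ with probability at least $1/2-o(1)$ under one of the two laws. The same holds for each coordinate of $\theta$, with $d$ replaced by the distance in that coordinate.*

*(b) Let $G=2$ with known parameters $\theta$ and $\theta'$, and draw the $\tau_i$ independently and uniformly. If $N\to\infty$ and $\limsup Tp_\theta(w)/\log N<1$, every estimator recovers $\tau$ with probability tending to zero.*

Changing only $\kappa_0$ by $\varepsilon$ gives $d(\theta,\theta')\asymp\varepsilon$ and $p_{\theta'}=p_\theta$, so these bounds match Theorem 1.

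**Proof.** We first bound the total variation distance $D$ between the two laws of one observation. Since $X$ has a bounded density, we have $|X|\le L$ and $|\xi_\theta(X)|\ge n^{-C}$ except with probability $2n^{-3}$. At such an $x$ the two shapes have the same sign, and $b$, $\log|\sigma/\xi|$ and $\xi$ each differ by at most $n^C\varepsilon$.

Shift the first conditional law so that its endpoint becomes $b_{\theta'}(x)$. The difference between a unimodal density and its translate changes sign once. The cost of the shift in total variation is therefore the mass of an interval of length at most $n^C\varepsilon$. By (2), this mass is at most $\mathbb P(W>w\mid X=x)+n^C\varepsilon e^w$.

With the endpoint held fixed, $\log|Y-b|=\log|\sigma/\xi|-\xi\log E$ belongs to a smooth location–scale family. Changing the other two parameters thus costs at most $n^C\varepsilon$. Integrating over $x$ gives, for large $n$,
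$$
D\le p_\theta(w)+3n^{-3}.
$$

For (a), the two panels are at distance at most $nD\to0$, and Le Cam's two-point argument applies.

For (b), the two laws of one individual's record can be coupled to agree with probability $(1-D)^T$. Since $D\to0$, this is at least $N^{-1+c}$ for some $c>0$. The Bayes rule treats the individuals separately, so it recovers all labels with probability at most $(1-N^{-1+c}/2)^N\to0$. Allowing a swap of the labels at most doubles this probability. ∎

**Proposition 1.** *The equivalences in Table 1 hold. In cases (i) and (ii), $np_\theta\{\lambda R_\theta(n)\}$ tends to infinity for $0<\lambda<1$ and to zero for $\lambda>1$. In case (i) with $\lambda<1$, it is eventually at least $e^{c\sqrt{\log n}}$. In case (iii), it tends to $\lambda^{-\alpha/\delta_1}$.*

**Proof.** In the first two cases, write the linear predictor as $a+sZ$ with $Z$ standard normal.

(i) Let $\ell=\sqrt{2\log n}$ and $w=\beta^2e^{a+s\ell}\log\ell$. For $\beta<1$,
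$$
p_\theta(w)\ge\mathbb P(Z>\ell+s^{-1}\log\beta)\,\mathbb P(E>\ell^\beta)\ge n^{-1}e^{c\ell}.
$$
For $\beta>1$, the event $\{W>w\}$ is contained in
$$
\{Z>\ell+s^{-1}\log\beta\}\ \cup\ \{E>\ell^\beta,\ Z>\ell-s^{-1}\log3\}\ \cup\ \{E>\ell^3\}.
$$
These events have probabilities at most $n^{-1}e^{-c\ell}$, $n^{-1}e^{C\ell-\ell^\beta}$ and $e^{-\ell^3}$, all of which are $o(1/n)$. Finally, $\log\ell\sim\frac12\log\log n$.

(ii) It suffices to show that $\log p_\theta(sz^3)\sim-\frac32z^2$ as $z\to\infty$. The event $\{a+sZ<-sz,\ \log E<-z^2\}$ gives the lower bound. For the upper bound, put $Z'=|Z|+|a|/s$ and $U=Z'^2/2+|\log E|$. The inequality of arithmetic and geometric means gives $W\le sZ'|\log E|\le s(2U/3)^{3/2}$. Since $\mathbb Ee^{\beta U}<\infty$ for every $\beta<1$, Markov's inequality completes the argument.

(iii) By dominated convergence,
$$
p_\theta(w)=\mathbb E\min\big[1,\{e^{\delta_0}(\log E)_+/w\}^{\alpha/\delta_1}\big]\sim(e^{\delta_0}/w)^{\alpha/\delta_1}\,\mathbb E(\log E)_+^{\alpha/\delta_1}.\qquad∎
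$$

### A.3. Consistency of the QML estimator

From now on we add the following assumption. The cross-sectional dependence remains arbitrary.

**Assumption 4:** The model is (5), $N$ is fixed, and $\Theta\subset\mathbb R^5$ is a compact box. The $\theta_g$ are fixed, distinct and interior to $\Theta$.

The density is continuous in $\theta$, so a global maximizer exists.

**Lemma 4.** *Let $\bar\xi(x)=\max_\Theta\xi_\theta(x)$. If $\mathbb E[\bar\xi(X)\log\{1+\bar\xi(X)\}]<\infty$, then, up to relabelling, $\widehat\tau=\tau$ whp and $\widehat\theta_g\to\theta_g$ in probability.*

**Proof.** By (3), $\log h_\theta$ has an integrable upper envelope. By (2), it is integrable at the true parameter. It is also upper semicontinuous in $\theta$, and $\theta$ is identifiable because $X$ has a density.

Let $L_i(\theta)$ be the log-likelihood ratio of individual $i$ against its true parameter. The argument of Wald (1949), as in van der Vaart (1998, Theorem 5.14), gives $\limsup T^{-1}\max_FL_i\le0$ almost surely for compact $F\subset\Theta$. The inequality is strict if $\theta_{\tau_i}\notin F$. Since $\sum_iL_i(\widehat\theta_{\widehat\tau_i})\ge0$, it follows that $\widehat\theta_{\widehat\tau_i}\to\theta_{\tau_i}$ for every $i$. There are $G$ distinct limits and only $G$ labels, so the two partitions eventually agree. ∎

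**Theorem 3.** *Under Assumptions 3 and 4, let $X$ be exponential with rate $\alpha$, and let $\kappa_1>0$ and $0\le\delta_1<\alpha$ in each group. Let $\Theta=[-A,A]^4\times[-A,\bar\delta]$, where the last coordinate is $\delta_1$.*

*(a) If $\bar\delta<\alpha$, the QML estimator is consistent.*

*(b) If $\bar\delta\ge\alpha$ and $A$ is large enough, depending on $\bar\delta$ and the true parameters, then $\max_i\widehat\delta_{1,\widehat\tau_i}\to\bar\delta$ in probability.*

**Proof.** Part (a) follows from Lemma 4. For (b), we construct a parameter for the first group that puts one observation exactly at a very high mode.

Let $\mu_0$ be the true location function of this group and $s_0=e^{\gamma_0-\delta_0}$. Its observations satisfy $Y>\mu_0(X)-s_0$. For $\zeta\in[0,1]$, consider the parameter with shape $\xi'(x)=e^{\bar\delta x}\ge1$, constant scale $\sigma'$ and location $\mu_0(x)e^{-1+\zeta x}$. Its mode is
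$$
\mu_0(x)e^{-1+\zeta x}-\sigma'\varphi(x),\qquad \varphi=\{1-(1+\xi')^{-\xi'}\}/\xi'\in(0,1].
$$
Since $\mu_0(x)\to\infty$ and $\varphi$ is positive and continuous, we can fix $\sigma'$ so that
$$
e^{-1/3}\mu_0(x)-\sigma'\varphi(x)<\mu_0(x)-s_0\qquad\text{for all }x\ge0. \tag{A.2}
$$
Take $A$ so large that all these parameters lie in $\Theta$.

Let $x^*$ be the largest covariate in the group among observations with $E\ge1$, that is, with $Y\le\mu_0(X)$. Then $x^*=\alpha^{-1}\log T+O_p(1)$. At $\zeta=0$, every observation is above its mode, by (A.2). The observation at $x^*$ is at or below its mode once $\zeta x^*=1+\log\{1+\sigma'/\mu_0(x^*)\}$. Hence, whp, there is a first value $\zeta^*\in(0,1)$ at which some observation $(y^\circ,x^\circ)$ meets its mode, and
$$
\zeta^*x^*\le1+O_p(T^{-\kappa_1/\alpha}).
$$

If $x^\circ\le x^*/2$, then whp $\zeta^*x^\circ\le2/3$, which (A.2) rules out. So $x^\circ>x^*/2$. The inequality $\mu_0(x^\circ)e^{-1+\zeta^*x^\circ}\ge y^\circ>\mu_0(x^\circ)-s_0$ now gives $\zeta^*x^\circ\ge1-O_p(T^{-\kappa_1/(2\alpha)})$. It follows that $x^\circ\ge x^*-o_p(1)$. By (3), the log-density of this observation, divided by $T^{\bar\delta/\alpha}$, tends to infinity in probability.

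At $\zeta^*$, the other observations of the group are at or above their modes. Those below the location have density at least $e^{-1}/\sigma'$. Those above it have log-density at least $-\log\sigma'-1-2\log(1+\xi'Y/\sigma')$. As $Y\le\mu_0(X)+s_0e^{|W|}$, every log-density is at least $-C(1+X+|W|)$, which is integrable because $\delta_1<\alpha$. Keep the true assignments, and the true parameters in the other groups. All remaining terms then sum to at least $-O_p(T)$. Since $\bar\delta\ge\alpha$, the maximized criterion divided by $T^{\bar\delta/\alpha}$ tends to infinity in probability.

Finally, fix $\epsilon\in(0,\bar\delta)$ and put $\beta=\bar\delta-\epsilon/2$. If all slopes in use are at most $\bar\delta-\epsilon$, then (3) bounds the criterion by $C\sum_{i,t}e^{\beta X_{it}}$. Because $\alpha/\bar\delta\le1$,
$$
\Big(\sum_{i,t}e^{\beta X_{it}}\Big)^{\alpha/\bar\delta}\le\sum_{i,t}e^{\alpha\beta X_{it}/\bar\delta}=O_p(T).
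$$
The criterion is thus $O_p(T^{\bar\delta/\alpha})$ uniformly over such configurations, and whp none of them is a maximizer. ∎

### A.4. Efficiency of the QML estimator

**Theorem 4.** *Under Assumptions 3 and 4, let $X$ be a nondegenerate Gaussian variable, and let $\delta_1\ne0$ and $\kappa_1+\delta_1\ne0$ in each group. Up to relabelling, $\widehat\tau=\tau$ whp, and the following hold for each group $g$.*

*(a) For every $\eta>0$, $|\widehat\psi_g-\psi_g|\le\exp\{-(1-\eta)R_{\theta_g}(n)\}$ whp.*

*(b) With $S(v)=1+v(1-e^v)$,*
$$
\widehat\delta_{0,g}-\delta_{0,g}=-\frac1{N_gT\,\mathcal I}\sum_{i:\tau_i=g}\sum_{t=1}^TS(\log E_{it})+o_p(T^{-1/2}).
$$

*(c) If the individuals are independent, then (6) holds, and its variance is the local asymptotic minimax bound.*

**Proof.** Lemma 4 gives consistency. Fix a group with true parameter $\theta_0$ and estimate $\widehat\theta$, and index its observations by $j$. Let
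$$
\Lambda_j(\theta)=\log h_\theta(Y_j\mid X_j)-\log h_{\theta_0}(Y_j\mid X_j).
$$
We work on $\Omega_n\cap\{\widehat\tau=\tau\}$, where $\sum_j\Lambda_j(\widehat\theta)\ge0$. All statements below hold whp.

*Step 1: Preliminary bounds.* Let $\ell=\sqrt{2\log n}$, $s=|\delta_1|\operatorname{sd}(X)$, $R=R_{\theta_0}(n)$ and $w=(1-\eta)R$ with $\eta\in(0,1)$. Put $\nu=np_{\theta_0}(w)$ and $\mathcal A=\{j:W_j>w\}$. Proposition 1 gives $\nu\ge e^{c\ell}$. Also $p_{\theta_0}(w)\le\mathbb P(E>2\log n)+\mathbb P(Z>\ell-C)$, so $\nu\le e^{C\ell}$. Each individual contributes a binomial count to $\mathcal A$, and hence $c\nu\le|\mathcal A|\le C\nu$.

We have $\max_j|X_j-\mathbb EX|\le(\ell+1)\operatorname{sd}(X)$. By consistency, there is a deterministic $\rho=e^{(s+o(1))\ell}$, with $\rho\ge R$, such that all true and fitted shapes in the group are at most $\rho/\log n$. Thus
$$
\rho=o(\nu w),\qquad \rho+\nu=n^{o(1)}.
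$$
By (2) and (3),
$$
|\log h_{\theta_0}(Y_j\mid X_j)|\le C\rho,\qquad \Lambda_j(\widehat\theta)\le C\rho. \tag{A.3}
$$

Write $\log h=-\log\sigma+(1+\xi)v-e^v$, where $v=\{\log(\sigma/\xi)-\log(Y-b)\}/\xi$. Let $\widehat v_j$ be the fitted value of $v$. For $v>0$ we have $(1+\xi)v\le\{(1+\xi)^2+e^v\}/2$. Treating the two signs of $v$ separately gives, for $H\ge1$,
$$
\log h_{\widehat\theta}(Y_j\mid X_j)\ge-H\quad\Longrightarrow\quad|\widehat v_j|+e^{\widehat v_j}\le C(H+\rho^2). \tag{A.4}
$$

*Step 2: The observations outside $\mathcal A$.* We show that
$$
\sum_{j\notin\mathcal A}\Lambda_j(\widehat\theta)\le C(\rho+\nu). \tag{A.5}
$$
Take an $e^{-3\rho}$-net of $\Theta$ with at most $Ce^{15\rho}$ points, and let $\theta'$ be the net point nearest to $\widehat\theta$. Let $\mathcal S$ be the set of $j\notin\mathcal A$ with $Y_j-b_{\widehat\theta}(X_j)\le e^{-2\rho}$.

The observations in $\mathcal S$ have $W\le\rho$ and $|Y-b_{\theta'}(X)|\le2e^{-2\rho}$. For a fixed net point, this event has probability at most $Ce^{-\rho}$, by (2). Since $Ce^{15\rho}(Cne^{-\rho})^{16}\to0$, each individual has at most 15 observations in $\mathcal S$. By (A.3), their total contribution is at most $C\rho$.

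Since $\sum_j\Lambda_j(\widehat\theta)\ge0$, (A.3) shows that (A.4) applies to every $j$ with $H=Cn\rho$. For $j\notin\mathcal A\cup\mathcal S$, passing from $\widehat\theta$ to $\theta'$ changes $\log(Y_j-b)$ by at most $n^Ce^{-\rho}$. By (A.4), it then changes $v$, $e^v$ and $\log h$ by at most $n^Ce^{-\rho}\le1/n$.

Now fix a net point $\theta'$, an individual $i$ and a set $\mathcal S'$ of at most 15 periods. A likelihood ratio has mean at most one, so
$$
\mathbb E\exp\Big\{\sum_{t\notin\mathcal S':\,W_{it}\le w}\Lambda_{it}(\theta')\Big\}\le\{1+p_{\theta_0}(w)\}^T\le e^\nu.
$$
By Markov's inequality, all these sums are at most $\nu+16\rho$, except with probability $Cn^{15}e^{-\rho}\to0$. This proves (A.5).

*Step 3: Proof of (a).* Let $k=\lceil(1-\eta)w\rceil$, and take $m$ from Lemma 3. If $j\in\mathcal A$ and $Y_j-b_{\widehat\theta}(X_j)>e^{-k}$, the two parts of (2) give
$$
\Lambda_j(\widehat\theta)\le k-w+C\log n\le-\eta w/2.
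$$
If this held for all but at most $m$ members of $\mathcal A$, then (A.3) and (A.5) would give
$$
0\le\sum_j\Lambda_j(\widehat\theta)\le C(\rho+\nu)-(c\nu-m)\eta w/2<0.
$$
So at least $m$ members of $\mathcal A$ have $Y_j-b_{\widehat\theta}(X_j)\le e^{-k}$. By Lemma 2(c), they have $r_{\widehat\theta}\le e^{-k}$. Lemma 3 then yields $d(\widehat\theta,\theta_0)\le e^{-(1-\eta)^3R}$.

As $\kappa_1\ne-\delta_1$, the function $b_{\theta_0}$ is a difference of two exponentials with distinct exponents, and so determines $\psi$. Its derivatives in $\psi$ are nonzero multiples of $e^{\kappa_1x}$, $xe^{\kappa_1x}$, $e^{-\delta_1x}$ and $xe^{-\delta_1x}$, which are linearly independent. By compactness, $|\psi(\theta)-\psi(\theta_0)|\le Cd(\theta,\theta_0)$ on $\Theta$. Since $\eta$ is arbitrary, (a) follows.

*Step 4: Proof of (b).* With $\psi$ fixed, the derivative of $\log h$ in $\delta_0$ is $-S(v)$. Since $\widehat\theta$ is interior, $\sum_jS(\widehat v_j)=0$.

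Use Steps 1 and 2 with $w=R/2$, and use (a) in the form $|\widehat\psi-\psi|\le e^{-3R/4}$. Put $V_j=\log E_j$ and $\widehat\lambda=e^{\delta_0-\widehat\delta_0}$, so that $\widehat\lambda\to1$ in probability. The ratio $\widehat v_j/\widehat\lambda$ depends on $\widehat\theta$ only through $\widehat\psi$, and it equals $V_j$ when $\widehat\psi=\psi$. For $j\notin\mathcal A$ we have $Y_j-b_{\theta_0}(X_j)\ge n^{-C}e^{-R/2}$. Hence
$$
\widehat v_j=\widehat\lambda V_j+O(n^Ce^{-R/4}),\qquad j\notin\mathcal A.
$$

For $j\in\mathcal A$, (A.3) and (A.5) give $\Lambda_j(\widehat\theta)\ge-C(\rho+\nu)-C\rho|\mathcal A|\ge-n^{o(1)}$. By (A.4), $|S(\widehat v_j)|\le n^{o(1)}$. On $\Omega_n$, the same bound holds for $S(\widehat\lambda V_j)$. As $|\mathcal A|\le n^{o(1)}$, we conclude that
$$
\sum_jS(\widehat\lambda V_j)=o_p(T^{1/2}).
$$

For $V=\log E$, we have $\mathbb ES(V)=0$. The derivative $\partial_\lambda S(\lambda V)$ has an integrable envelope on $[1/2,2]$, and its mean at $\lambda=1$ is $-1-\Gamma''(2)=-\mathcal I$. A mean value expansion, with the uniform law of large numbers applied to each individual, gives
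$$
\widehat\lambda-1=(N_gT\,\mathcal I)^{-1}\sum_jS(V_j)+o_p(T^{-1/2}).
$$
This proves (b).

*Step 5: Proof of (c).* Consider the submodel in which only $\delta_0$ is unknown, with $\psi$ and $\tau$ given. Observing $(Y,X)$ is then equivalent to observing $X$ and
$$
e^{-\delta_1X}\{\log(\sigma/\xi)-\log(Y-b)\}=e^{\delta_0}\log E.
$$
This is a smooth scale family with score $-S(V)$ and information $\operatorname{Var}S(V)=\mathcal I$.

With $\psi$ fixed, the quantile $Q=b+(\sigma/\xi)y_q^{-\xi}$ has derivative $-\sigma y_q^{-\xi}\log y_q$ in $\delta_0$. Parts (a) and (b) and the delta method give (6). The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11), applied to the submodel, gives the same variance as a lower bound. ∎
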